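\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Optimal Latency-Redundancy Tradeoff\\ in Large Distributed Read-Write Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a primary-secondary storage system, a write is applied at every replica, while a read needs only one.
Earlier analysis of the resulting latency fixes the dispatch rule and the priority order.
We determine the best latency over all dispatch and scheduling policies.
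We assume Poisson arrivals, exponential service, a fixed write load, reads no slower than writes, and a large number $n$ of secondary servers, with read load per server bounded away from zero.
When the spare capacity $\epsilon$ per server is at least $\sqrt{(\ln n)/n}$, we find the minimum mean number of requests up to an additive constant.
It equals the read load plus the mean occupancy of an $M/D/1$ queue followed by a fork-join queue that serves no reads.
Sending each read to the freshest replica that is not already reading attains this value.
The excess caused by reads grows only as $\ln(1/\epsilon)$ for $\epsilon\ge(\ln n)^{-1/3}\ln\ln n$, and crosses over to $1/\epsilon$ at the scale $(\ln n)^{-1/3}$.
For large read loads, the optimal number of replicas is linear in the read load and exceeds the stability threshold by a constant factor.
\end{abstract}

\section{Introduction}
Databases that receive both reads and writes are commonly scaled by adding replicas.
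A primary server applies each write and passes it to the secondary servers, and any replica can answer a read.
Each new replica adds read capacity, but it is also one more server for which a write must wait.

Ramanathan, Gautam, Srinivasan and Parag~\cite{RGSP} modeled this tension as a queueing system and asked which number of replicas minimizes latency.
They dispatch reads uniformly at random, give one class strict priority, and approximate the write latency.
Their results describe two particular ways to operate the system.
They leave open how much of the tradeoff is inherent in replication, and how much is due to these operating rules.

We answer this question for large systems.
Two constraints hold under every policy.
The replicas together can devote to writes only the capacity that reads leave over, and a write must wait for the slowest replica.
We show that the optimal system behaves, up to an additive constant, as if writes met these two constraints one after the other.
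The idea behind the optimal policy is that reads can keep the replicas synchronized: a read should occupy a replica that is ahead, so that those behind can catch up.

\subsection{Related Work}
The closest work is~\cite{RGSP}, whose architecture, stochastic assumptions and performance metric we adopt.
Its approximation for write priority gives an optimal redundancy that is quadratic in the read load.
That paper assumes that one server could carry the whole load, whereas we let the read load grow with the number of servers.

Without reads, the secondary servers form a fork-join queue.
Exact results are available for two servers~\cite{FH,NT}, and bounds and approximations for more~\cite{BMS,BPC}.
Logarithmic growth and Gaussian fluctuations in large uncontrolled fork-join queues are established in~\cite{MSJVZ,SVZ}.
Control of fork-join networks is studied in~\cite{AMZ,OW,Oz}, for a fixed network in the diffusion limit.
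Many-server delay optimality is studied in~\cite{Zu} for jobs that use only a few of the servers.
In our problem each write uses all $n$ servers, and the error must stay bounded as both $n$ and the load grow.

Our policy is related to join-idle-queue~\cite{JIQ}.
Using replication state to route reads is familiar in practice, for example in~\cite{Har} and in database proxies that prefer the least lagging replica.
We know of no earlier optimality theorem for such a rule.
Our proofs adapt threshold stopping rules from prophet inequalities~\cite{SC}, superconcentration of maxima~\cite{Ch}, exponential potentials from balanced allocations~\cite{PTW}, and drift arguments for state-space collapse~\cite{ES}.
The limit in our critical regime is a variant of Brownian motion with parabolic drift~\cite{Gr}.

\subsection{Main contribution}
We fix the write load $\rho\in(0,1)$ and take arrivals to be Poisson and service to be exponential, with reads at least as fast as writes.
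Let $\rho_r$ be the read load and $\epsilon=1-\rho-\rho_r/n$.
In (i)--(iii), $n$ is large and $\rho_r/n$ is bounded away from zero.
\begin{enumerate}[(i)]
\item We prove a lower bound for every policy, including policies that migrate reads, reorder writes, or know all write arrival times in advance (Theorem~\ref{thm:lower}).
\item We show that a simple policy, which needs no knowledge of the rates, meets this bound up to an additive constant when $\epsilon\ge\sqrt{(\ln n)/n}$ (Theorem~\ref{thm:main}).
\item We compute the price of reads, that is, the optimal cost minus $\rho_r$ and minus the cost of the fork-join queue without reads (Theorem~\ref{thm:price}).
It is $\theta^{-1}\ln(1/\epsilon)+O(1)$ for $\epsilon\ge(\ln n)^{-1/3}\ln\ln n$, where $1-e^{-\theta}=\rho\theta$.
It is asymptotic to $\rho/(2\epsilon)$ for $(\ln n)/n\ll\epsilon\ll(\ln n)^{-1/3}$.
We also find the limit at the critical scale.
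\item We optimize the redundancy and the policy jointly (Theorem~\ref{thm:opt}).
For large $\rho_r$, the optimal redundancy is of order $\rho_r$, and its spare capacity $\epsilon$ stays bounded away from zero.
\end{enumerate}

\section{System model}
A file is stored at a primary server and at $n$ secondary servers, indexed by $[n]$.
The system is empty at time zero.

\subsection{Arrivals of read/write requests}
Reads and writes arrive as independent Poisson processes of rates $\lambda_r$ and $\lambda_w$.
A read leaves when some server completes it.
A write becomes available to the secondaries once the primary has completed it, and leaves when all of them have completed it too.

\subsection{Execution of read/write requests}
Service times are independent and exponential.
We choose the unit of time so that writes are served at rate $1$, and assume that reads are served at rate $\alpha\ge1$.
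We set
\[
\rho\triangleq\lambda_w\in(0,1),\qquad \rho_r\triangleq\lambda_r/\alpha,\qquad a\triangleq\rho_r/n,\qquad \epsilon\triangleq1-\rho-a .
\]
We generate service from independent Poisson clocks.
Secondary $i$ has a clock $N_i$ of rate $1$, whose points complete whichever request it is serving, and a clock of rate $\alpha-1$, whose points complete only reads.
The primary has a write clock of rate $1$ and a separate read clock of rate $\alpha$.
We write $N_i(s,t]$ for the number of points in $(s,t]$, and $N_i(u)=N_i(0,u]$.

\subsection{Dispatch and scheduling}
A \emph{policy} assigns to each server, at each time, at most one request available to it.
A read is assigned to at most one server at a time.
The assignment is a predictable function of the past and of independent randomness.
Preemption, idling, reordering of writes, and moving reads between servers are all allowed.

The \emph{version} $D_i(t)$ of secondary $i$ is the number of writes it has completed by time $t$, and $\bar D=\frac1n\sum_iD_i$.
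We denote by $W(t)$ the number of writes in the system, and by $U(t)$ the number of reads that are present but not in service.

\subsection{Performance Metric}
Let $M_n(t)$ be the number of requests in the system.
The cost of a policy is
\[
\bar M_n\triangleq\limsup_{t\to\infty}\frac1t\int_0^t\E M_n(s)\,ds ,
\]
which is proportional to the mean latency by Little's law.

\begin{prob}
Find the infimum $M_n^\ast$ of $\bar M_n$ over all policies, a policy that approaches it, and the redundancy $n^\ast\in\arg\min_nM_n^\ast$.
\end{prob}

Throughout, we fix $a_0\in(0,(1-\rho)/2]$ and put $\bar c=1-a_0/2$ and $L=\ln n$.
Constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $(\rho,\alpha,a_0)$.
All statements are for $n$ larger than such a constant.

\section{Background}
\subsection{A reference tandem system}
Let $\Lambda$ be a Poisson process of rate $\rho$, independent of the $N_i$.
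For $c>\rho$, define
\begin{equation}\label{eq:Phi}
\Phi_n(c)\triangleq\E\max_{i\in[n]}\sup_{0\le u\le v}\big[\Lambda(v)-c(v-u)-N_i(u)\big],\qquad
F_n\triangleq\E\max_{i\in[n]}\sup_{u\ge0}\big[\Lambda(u)-N_i(u)\big].
\end{equation}
By the reflection formula, $F_n$ is the stationary mean occupancy of an $(n,n)$ fork-join queue.
Up to a rounding error of at most one, $\Phi_n(c)$ is the mean total occupancy when this queue is preceded by an $M/D/1$ queue with service time $1/c$.
Clearly $\Phi_n$ is nonincreasing, $F_n\le\Phi_n(c)$, and $F_n$ is nondecreasing in $n$.

Let $A(t)$ be the number of writes that the primary would complete by time $t$ if it always gave them preemptive priority.
Under every policy,
\begin{equation}\label{eq:basic}
D_i(t)\le A(t),\qquad D_i(t)\le D_i(s)+N_i(s,t]\ \ (s\le t),\qquad W(t)\ge A(t)-\min_iD_i(t).
\end{equation}
Let $\cA$ be the $\sigma$-field generated by the write arrivals and the primary's write clock.
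It determines $A$.
Define
\[
G_c(t)\triangleq\inf_{0\le s\le t}\big[A(s)+c(t-s)\big],\qquad
\varphi_c(t)\triangleq\E\max_i\sup_{0\le u\le t}\big[A(t)-G_c(t-u)-N_i(t-u,t]\big].
\]
The function $G_c$ is nondecreasing and $c$-Lipschitz, and $G_c\le A$.

Only a recent window of length $T=\lceil KL\rceil$ will matter.
For any fixed $b_0\ge0$ and all large enough $K$,
\begin{equation}\label{eq:trunc}
\E\max_i\sup_{u\ge T}\big(\bar cu+b_0L-N_i(u)\big)^+\le1 .
\end{equation}
Indeed, if $s>0$ solves $1-e^{-s}=s\frac{1+\bar c}2$, then $\exp(s(\frac{1+\bar c}2u-N_i(u)))$ is a martingale.
So the maximum exceeds $y$ with probability at most $n\exp(-s(y+\frac{1-\bar c}2T-b_0L))$.
We take $b_0=1/\zeta$, with $\zeta$ from Lemma~\ref{lem:spread}, whose proof does not involve $T$.
We then fix $K$ sufficiently large.

\begin{lem}\label{lem:ref}
Let $\rho<c\le c'\le\bar c$.
\begin{enumerate}[(a)]
\item We have $\varphi_c(t)\le\Phi_n(c)$ and $\lim_{t\to\infty}\varphi_c(t)=\Phi_n(c)$.
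The same holds with $A$ in place of $G_c$ and $F_n$ in place of $\Phi_n(c)$.
\item Restricting $u$ to $\{0,\dots,T\}$ lowers $\Phi_n(c)$, or $\varphi_c(t)$ for $t\ge T$, by at most $2$.
\item We have $\Phi_n(c)-\Phi_n(c')\le(c'-c)\big((c-\rho)^{-2}+T\big)+2$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Run a stationary $M/M/1$ queue with the primary's write arrivals and write clock.
Its departures are Poisson by Burke's theorem~\cite{Bu}.
They include the jumps of $A$, and coincide with them once the stationary queue has emptied.
With these departures in place of $A$, time reversal turns $\varphi_c(t)$ into~\eqref{eq:Phi} restricted to $v\le t$.
The functional increases when points are added to $A$, which gives the inequality.
For the limit, restrict to $v\le v_0$, apply Fatou's lemma, and let $v_0\to\infty$.

(b) Both $u\mapsto A(t)-G_c(t-u)$ and $g_c(u)=\sup_{v\ge u}[\Lambda(v)-c(v-u)]$ are nondecreasing and $c$-Lipschitz.
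Rounding $u\le T$ down loses at most $1$.
Replacing $u>T$ by $0$ loses at most $(cu-N_i(u))^+$, and~\eqref{eq:trunc} applies.

(c) For $u\le T$, splitting the supremum at $v=T$ gives $g_c(u)-g_{c'}(u)\le g_c(T)-g_{c'}(T)+(c'-c)T$.
The Pollaczek--Khinchine formula gives $\E g_c(T)=\rho T+\rho/(2(c-\rho))$.
Now use (b).
\end{proof}

\subsection{The slowest of $n$ servers}
A single clock fluctuates by order $\sqrt T$ over the window.
The next lemma shows that the slowest of $n$ clocks fluctuates by only a constant.
We use Wu's inequality~\cite{Wu}: if $f>0$ is a bounded functional of a unit-rate Poisson process on $[0,T]$, and $f_u$ is its value after a point is added at $u$, then
\begin{equation}\label{eq:wu}
\E[f\ln f]-\E f\,\ln\E f\le\E\int_0^T\big(f_u\ln(f_u/f)-f_u+f\big)\,du .
\end{equation}

\begin{lem}\label{lem:var}
Let $g$ be continuous on a nonempty closed set $S\subseteq[0,T]$, and let $\xi_i=\sup_{u\in S}[g(u)-N_i(u)]$.
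Then $\operatorname{Var}(\max_i\xi_i)\le C$, uniformly in $g$ and $S$.
Moreover, if $\P(\xi_1\ge x)\ge q/n$ with $q\in(0,1]$, then $\E\max_i\xi_i\ge x-C/\sqrt q$.
\end{lem}
\begin{proof}
Let $\pi(x)=\P(\xi_1\ge x)$.
Adding a point lowers $\xi_1$ by an amount in $[0,1]$.
Applying~\eqref{eq:wu} to $f=\ind{\xi_1\ge x}+\delta$ and letting $\delta\downarrow0$, we get
\[
\pi(x)\ln\frac1{\pi(x)}\le T\big(\pi(x)-\pi(x+1)\big).
\]
Thus $\pi(x+1)\le e^{-h}\pi(x)$ whenever $\pi(x)\le n^{-1/2}$, where $h=L/(2T)\ge1/C$.

Let $x_0=\max\{x:\pi(x)\ge1/n\}$.
For integers $k\ge0$, it follows that $\pi(x_0+1+k)\le e^{-hk}/n$ and $\pi(x_0-k)\ge\min(n^{-1/2},e^{hk}/n)$.
Hence
\[
\P\big(\max_i\xi_i\ge x_0+1+k\big)\le e^{-hk},\qquad
\P\big(\max_i\xi_i<x_0-k\big)\le\exp(-e^{hk})+e^{-\sqrt n}.
\]
Also $x_0-\max_i\xi_i\le\max g-\xi_1\le N_1(T)$, which controls the lower tail for $k\ge8T$.
Summing the tails gives $\E(\max_i\xi_i-x_0)^2\le C$.
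The last claim follows from Chebyshev's inequality, since $\P(\max_i\xi_i\ge x)\ge1-e^{-q}\ge q/2$.
\end{proof}

\section{Lower bound for all policies}
Conservation of work bounds the average version $\bar D$, but the write latency depends on the smallest version.
A policy might hope to give a head start to the servers that will later be slow.
To rule this out, we select a slow server by reading the clocks backwards from the present.
The selection then uses only randomness that the policy had not yet seen.
We first show that selecting in this way loses only a constant.

\begin{lem}\label{lem:stop}
Let $g$ be nondecreasing on $\{0,\dots,T\}$, and let $X_u=g(u)-\min_iN_i(u)$.
There is a stopping time $\tau\le T$ of the sequence $(X_u)$ such that $\E X_\tau\ge\E\max_uX_u-C$.
\end{lem}
\begin{proof}
Let $X_u^\ast=\max_{u\le v\le T}X_v$, $m_u=\E X_u^\ast$, and $\Delta_u=m_0-m_u$.
Lemma~\ref{lem:var} gives $\operatorname{Var}X_u^\ast\le C$.
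A clock that is smallest at time $u$ gains one point on average in the next unit of time.
Therefore $0\le\Delta_{u+1}-\Delta_u\le\E(X_u-X_{u+1})^+\le1$.

Let $\tau$ be the first $u$ with $X_u\ge m_0-2\Delta_u$, or $T$ if there is none.
In both cases,
\[
X_\tau\ge m_0-2\Delta_\tau-|X_T-m_T|,
\]
so it suffices to bound $\E\Delta_\tau$.
Take $k\ge2$ with $4k\le\Delta_T$, and let $u$ and $u'$ be the first indices at which $\Delta$ is at least $k$ and $4k$, respectively.
If $\Delta_\tau\ge4k$, then $X_v<m_0-2k$ for $u\le v<u'$.
Hence either $X_u^\ast<m_0-2k\le m_u-(k-1)$, or $X_{u'}^\ast\ge m_0-2k\ge m_{u'}+2k$.
By Chebyshev's inequality, $\P(\Delta_\tau\ge4k)\le C/k^2$, which is summable.
\end{proof}

\begin{thm}\label{thm:lower}
Every policy has $\bar M_n\ge\rho_r+F_n$.
If $a\ge a_0$ and $\rho+\rho_r/(n+1)\le1$, then every policy has
\[
\bar M_n\ge\rho_r+\Phi_n(1-a+1/n)-C .
\]
Both bounds hold even if the policy knows $\cA$ at time zero.
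\end{thm}
\begin{proof}
We prove the second bound first.
Let $c=1-a+1/n$, which lies in $(\rho,\bar c]$, and let $G=G_c$.

\textbf{(a) Conservation of work.}
Fix $s'\le s$ and condition on $\cA$.
The number of reads completed in $(s',s]$ is at least the number that arrive in this interval minus $n+1+U(s)$.
So the servers spend a mean total time of at least $\rho_r(s-s')-\E[n+1+U(s)\mid\cA]/\alpha$ on reads.
The mean number of writes completed by the secondaries is at most the rest of the total time $(n+1)(s-s')$.
Using $\bar D(s')\le A(s')$ and minimizing over $s'$, we get
\begin{equation}\label{eq:work}
\E[\bar D(s)\mid\cA]\le G(s)+2+\tfrac1n\E[U(s)\mid\cA].
\end{equation}

\textbf{(b) Selecting a slow server.}
Fix $t\ge T$.
Given $\cA$, apply Lemma~\ref{lem:stop} to $g(u)=A(t)-G(t-u)$ and the reversed clocks $u\mapsto N_i(t-u,t]$.
Choose $\iota$ uniformly among the minimizers of $N_i(t-\tau,t]$.

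Given $\cA$, the event $\{\tau=u,\iota=i\}$ depends only on the clocks in $(t-u,t]$ and on the tie-breaking.
It is therefore conditionally independent of $D_i(t-u)$.
By symmetry, its conditional probability does not depend on $i$.
Hence
\[
\E[D_\iota(t-\tau)\mid\cA]=\sum_{u=0}^T\P(\tau=u\mid\cA)\,\E[\bar D(t-u)\mid\cA].
\]
By~\eqref{eq:basic}, $W(t)\ge A(t)-D_\iota(t-\tau)-N_\iota(t-\tau,t]$.
Combining this with~\eqref{eq:work}, Lemma~\ref{lem:stop} and Lemma~\ref{lem:ref}(b) gives
\begin{equation}\label{eq:trade}
\E W(t)\ge\varphi_c(t)-C-\frac1n\sum_{u=0}^T\E U(t-u).
\end{equation}

\textbf{(c) Averaging.}
Since $T+1\le n$, Lemma~\ref{lem:ref}(a) shows that the time average of $\E[W+U]$ has lower limit at least $\Phi_n(c)-C$.
The mean total time spent on reads in $[0,t]$ is at least $\rho_rt-\E M_n(t)/\alpha$.
If $\bar M_n<\infty$, then $\E M_n(t)$ is bounded along a sequence $t\to\infty$.
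Along that sequence, the reads in service contribute at least $\rho_r-o(1)$ to the time average.
This proves the second bound.

For the first bound,~\eqref{eq:basic} gives $W(t)\ge\max_i\sup_{s\le t}[A(t)-A(s)-N_i(s,t]]$.
Apply Lemma~\ref{lem:ref}(a) and count the reads as in step (c).
\end{proof}

\begin{rem}
Inequality~\eqref{eq:trade} limits the exchange between the two classes.
Each unit by which the mean number of writes falls below $\Phi_n(c)-C$ requires at least $n/(T+1)\asymp n/\ln n$ waiting reads on average.
\end{rem}

\section{Freshest-free dispatch}
Call a secondary \emph{free} if it holds no read, whether or not it is serving a write.
The \emph{freshest-free} policy operates as follows.
\begin{itemize}
\item An arriving read goes to a free secondary with the largest version. If none is free, it goes to the primary.
\item The secondaries give preemptive priority to reads, and the primary gives preemptive priority to writes.
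\item Writes are served in order of arrival, reads never move, and no server idles while it has work.
\end{itemize}

In this section we assume $a\ge a_0$ and $\epsilon\ge2L/n$.
We put $\delta=L/n$, $c=1-a-\delta$, and $G=G_c$.
Let $I_i\in\{0,1\}$ indicate that secondary $i$ holds a read, and let $R=\sum_iI_i$ and $r=R/n$.
The process $R$ is an Erlang loss system.
It is dominated pathwise by a stationary $M/M/\infty$ queue, whose marginal law is Poisson with mean $an$.

Given $\cA$, the pair $(D,I)$ is a Markov chain with finitely many states on each bounded time interval.
We write $\cL$ for the drift operator.
We first show that the versions stay close to each other, and then that they keep up with $G$.

\subsection{Spread of the versions}
For $\zeta>0$, let $\phi_{ij}=(e^{\zeta(D_j-D_i)}-1)^+$ and $\Gamma=\Gamma_\zeta=n^{-2}\sum_{i,j}\phi_{ij}$.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
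\frac1n\sum_ie^{\pm\zeta(D_i-\bar D)}\le1+\Gamma .
\end{equation}

\begin{lem}\label{lem:spread}
There are constants $\zeta,K_1>0$ such that $\E(\Gamma(t)-K_1)^+\le C/n$ for all $t$.
\end{lem}
\begin{proof}
The drift of $\Gamma$ itself need not be negative, because the reads in progress may sit at servers that are behind.
We correct for this by weighting each pair according to which of its servers are reading.
Let
\[
V=\frac1{n^2}\sum_{i,j}\omega_{ij}\phi_{ij},\qquad
\omega_{ij}=1+\zeta\Big(\frac{1-r}\alpha\,k_{I_iI_j}+b_1(r-a)^2\Big),
\]
where $\zeta\le1$, the constant $b_1$ is chosen below, and $k_{xy}$ is given in the following table.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc|c}
xy&k_{xy}&e_{xy}&f_{xy}&x-y+(1-a)e_{xy}+af_{xy}\\\hline
00&0&0&k_{01}-k_{00}&-a(3-a)/4\\
01&-(3-a)/4&k_{00}-k_{01}&k_{11}-k_{01}&-(1-a)/4\\
10&(5+a)/4&k_{00}-k_{10}&k_{11}-k_{10}&-(1-a)/4\\
11&1/2&k_{01}+k_{10}-2k_{11}&0&-(1-a)^2/2
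\end{array}
\]
Since $a_0\le a\le1-\rho$, the last column is at most $-4\gamma$ for a constant $\gamma>0$.
We now bound the coefficient of $\zeta\phi_{ij}/n^2$ in $\cL V$ for a pair with $(I_i,I_j)=(x,y)$.
At each read arrival or completion, we first change $r$ and then change the indicator.

\textbf{(a) Write completions.}
If $D_j>D_i$, then server $i$ has a pending write.
So $D_i$ increases at rate exactly $1-x$, and $D_j$ at rate at most $1-y$.
For every pair, the drift of $\phi_{ij}$ is thus at most $(\zeta(x-y)+2\zeta^2)\phi_{ij}+3\zeta$.
This contributes at most $x-y+C(1+b_1)\zeta$ to the coefficient, and an additive term $3\zeta\max\omega_{ij}$ to $\cL V$.

\textbf{(b) Changes of $r$.}
The drift of $r$ is $\alpha(a\ind{r<1}-r)$.
It has the sign of $a-r$, and modulus between $\alpha|r-a|$ and $\alpha|r-a|/\rho$.
This contributes at most $C|r-a|-2b_1(r-a)^2+Cb_1/n$.

\textbf{(c) Indicator changes at read completions.}
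These contribute exactly $(1-r+1/n)e_{xy}$.

\textbf{(d) Indicator changes at read arrivals.}
Suppose $R<n$, and let $l$ be the chosen server.
Since $D_l$ is the largest version among the free servers,
\[
\phi_{il}\ge\frac1{n-R}\sum_{j\text{ free}}\phi_{ij},\qquad
\phi_{lj}\le\frac1{n-R}\sum_{i\text{ free}}\phi_{ij},\qquad
\phi_{lj}=0\ \text{ for free }j .
\]
In a pair $(i,l)$, the value of $k$ changes by $f_{00}$ or $f_{10}$, both of which are negative.
In a pair $(l,j)$ with $j$ reading, it changes by $f_{01}>0$.
So this part of the jump of $V$ is at most
\begin{equation}\label{eq:arr}
\frac{\zeta(1-r-1/n)}{\alpha(n-R)}\cdot\frac1{n^2}\sum_{i,j}f_{I_iI_j}\phi_{ij}.
\end{equation}
Reads arrive at rate $\alpha an$, so the contribution is $a(1-\frac1{n-R})f_{xy}$ if $R<n$, and $0$ if $R=n$.
In both cases it equals $af_{xy}+O(|r-a|+1/n)$, because either $n-R\ge\rho n/2$ or $r-a\ge\rho/2$.

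Adding the four contributions, the coefficient is at most
\[
-4\gamma+C|r-a|-2b_1(r-a)^2+C(1+b_1)(\zeta+1/n),
\]
where $C$ does not depend on $b_1$ or $\zeta$.
Choose $b_1$ so that the two middle terms sum to at most $\gamma$.
For $n$ large and all $\zeta$ at most some $\zeta_0$, the last term is at most $\gamma$ and $\frac12\le\omega_{ij}\le2$.
With $K_0=6/\gamma$, we obtain
\[
\cL V\le-2\gamma\zeta\Gamma+6\zeta\le-\gamma\zeta(V-K_0).
\]
Since $V(0)=0$, this gives $\E\Gamma_\zeta(t)\le2K_0$ for all $t$ and all $\zeta\le\zeta_0$.

Now fix $\zeta=\zeta_0/2$, and let $h(V)=((V-K_0)^+)^2$.
If a jump $\Delta$ is at most $\Delta'$, then $h(V+\Delta)\le h(V)+h'(V)\Delta'+\Delta'^2$.
For a read arrival, let $\Delta'$ be the change due to $r$ plus~\eqref{eq:arr}, so that $|\Delta'|\le C\Gamma/n$.
For a completion at server $l$, let $\Delta'=\Delta$, so that
\[
|\Delta'|\le\frac Cn\Big(1+\Gamma+\frac1n\sum_j(\phi_{lj}+\phi_{jl})\Big).
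\]
The drift bound above was computed with exactly these $\Delta'$.
Using the Cauchy--Schwarz inequality and $(e^z-1)^2\le e^{2z}-1$ for $z\ge0$, we get
\[
\cL h(V)\le-2\gamma\zeta\,h(V)+\frac Cn(1+\Gamma_{2\zeta}).
\]
Therefore $\E h(V(t))\le C/n$.
Finally, $(\Gamma-2K_0-2)^+\le2(V-K_0-1)^+\le2h(V)$.
\end{proof}

\subsection{Lag of the versions}
We measure the lag behind $G$ by $Y(t)=\zeta^{-1}\ln\big(\frac1n\sum_ie^{\zeta(G(t)-D_i(t))}\big)$.

\begin{lem}\label{lem:lag}
There is a constant $K_3$ such that $\int_0^t\E(Y(s)-K_3)^+ds\le Ct/L$ for all $t$.
\end{lem}
\begin{proof}
Let $w$ be the number of idle secondaries, namely the free ones with $D_i=A$.
Let $m$ be the number of secondaries with $D_i\ge A-1$.
Define
\[
H=G-\bar D+\frac r\alpha+\frac{w^2}{\alpha an^2}.
\]
A jump of $A$ resets $w$ to zero and cannot increase $H$.
All other jumps of $H$ have size at most $C/n$ and total rate at most $Cn$.
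In particular, $\cL H\le C$.
The first three terms of $H$ have total drift at most
\[
c-(1-r-w/n)+(a-r)=-\delta+w/n .
\]
The count $w$ increases at rate at most $\alpha m$.
When $w>0$, every arriving read goes to an idle server, since idle servers have the largest possible version.
So if $m\le an/2$, then
\[
\cL w^2\le\tfrac12\alpha an(2w+1)-\alpha an(2w-1)\ind{w>0}\le\alpha an\big(\tfrac32-w\big),
\]
and hence $\cL H\le-\delta+3/(2n)\le-\delta/2$.

If $m>an/2$, then~\eqref{eq:jensen} gives $\frac a2e^{\zeta(A-1-\bar D)}\le1+\Gamma$.
Since $G\le A$, it follows that $H\le K_2+C(\Gamma-K_1)^+$ for a constant $K_2\ge H(0)$.
Combining the two cases,
\[
\cL\big((H-K_2)^+\big)^2\le-\delta(H-K_2)^++C(\Gamma-K_1)^++C/n .
\]
Integrating and using Lemma~\ref{lem:spread} gives $\int_0^t\E(H-K_2)^+ds\le Ct/(n\delta)=Ct/L$.
By~\eqref{eq:jensen}, $Y\le H+\zeta^{-1}\ln(1+\Gamma)$, and another use of Lemma~\ref{lem:spread} completes the proof.
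\end{proof}

\begin{lem}\label{lem:primary}
The number $Q$ of requests at the primary satisfies $\limsup_{t\to\infty}\frac1t\int_0^t\E Q(s)\,ds\le C$.
\end{lem}
\begin{proof}
Here we do not condition on $\cA$.
Let $z=(1-\rho/2)^{-1}$ and $\psi=\frac2\rho z^{R-n}$.
When $R=n$, the drift of $\psi$ is $-\alpha n$, which offsets the rate $\alpha an$ at which reads reach the primary.
When $R<n$, the drift is $\alpha n\psi(z-1)(a-r/z)$.
This is positive only if $r<az\le(1-\rho)z<1$, and is then exponentially small in $n$.
So $Q+\psi$ has drift at most $\frac{1+\rho}2-\ind{Q>0}$, and
\[
\cL(Q+\psi)^2\le-(1-\rho)Q+C+Cnz^{R-n}.
\]
Poisson domination gives $\E z^{R-n}\le e^{an(z-1)}z^{-n}\le e^{-n(z-1)\rho/2}$.
Integrating the drift proves the claim.
\end{proof}

\subsection{Matching upper bound}
\begin{thm}\label{thm:main}
Suppose that $a\ge a_0$ and $\epsilon\ge2(\ln n)/n$.
The cost $\bar M_n^{\mathrm{FF}}$ of the freshest-free policy satisfies
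\[
\rho_r+\Phi_n\Big(1-a+\frac1n\Big)-C\le M_n^\ast\le\bar M_n^{\mathrm{FF}}\le\rho_r+\Phi_n\Big(1-a-\frac{\ln n}n\Big)+C .
\]
Consequently, both $M_n^\ast$ and $\bar M_n^{\mathrm{FF}}$ equal
\[
\rho_r+\Phi_n(\rho+\epsilon)+O\Big(1+\frac{\ln n}{n\epsilon^2}\Big).
\]
In particular, the error is bounded when $\epsilon\ge\sqrt{(\ln n)/n}$.
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{thm:lower}, and the consequence follows from Lemma~\ref{lem:ref}(c).
It remains to prove the last inequality.
Under the policy, $M_n=Q+R+A-\min_iD_i$.
Since $\E R\le\rho_r$ and Lemma~\ref{lem:primary} bounds $Q$, we need only bound $A-\min_iD_i$.

Fix $t\ge T$, and let $Y^\ast(t)=\max_{u\in\{0,\dots,T\}}Y(t-u)^+$.
Then $Y^\ast(t)\le K_3+\sum_u(Y(t-u)-K_3)^+$.
By Lemma~\ref{lem:lag}, the time average of $\E Y^\ast$ is at most $K_3+C(T+1)/L\le C$.

Let $\mathcal E$ be the event that $R\le(1-\rho/2)n$ throughout $[t-T,t]$.
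Counting upcrossings of the dominating $M/M/\infty$ queue gives
\[
\P(\mathcal E^c)\le(1+\alpha nT)\,\P\big(\mathrm{Poisson}(an)>(1-\rho/2)n-1\big)\le e^{-n/C}.
\]

Suppose that $\mathcal E$ holds and that server $i$ receives a read at time $s\in(t-T,t]$.
Then at least $\rho n/2$ servers have version at most $D_i(s)$.
This was also true at the last time $s'\le s$ of the form $t-u$ with $u$ an integer.
Thus $\frac\rho2e^{\zeta(G(s')-D_i(s))}\le e^{\zeta Y(s')}$, and so
\begin{equation}\label{eq:fresh}
D_i(s)\ge G(s)-Y^\ast(t)-C .
\end{equation}
This inequality also holds whenever $D_i(s)=A(s)$.

Suppose there are times of either kind in $(t-T,t]$, and let $s$ be their supremum.
Then~\eqref{eq:fresh} holds at $s$.
During $(s,t]$, server $i$ always has a pending write and receives no read.
So every point of $N_i$, except at most one, completes a write, and
\[
D_i(t)\ge G(s)+N_i(s,t]-Y^\ast(t)-C .
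\]
If there is no such time, the same argument gives $D_i(t)\ge D_i(t-T)+N_i(t-T,t]-1$.
In this case we use the bound $D_i\ge G-Y-L/\zeta$ at time $t-T$, which follows from the definition of $Y$, together with $G(t-T)\ge G(t)-\bar cT$.
On $\mathcal E^c$ we use the same bound at time $t$.
In all cases,
\begin{align*}
A(t)-\min_iD_i(t)\le{}&\max_i\sup_{0\le s\le t}\big[A(t)-G(s)-N_i(s,t]\big]+Y^\ast(t)+C\\
&+\max_i\big(\bar cT+L/\zeta-N_i(t-T,t]\big)^++(L/\zeta)\mathbf 1_{\mathcal E^c}.
\end{align*}
The first term has mean at most $\Phi_n(c)$ by Lemma~\ref{lem:ref}(a).
The others have bounded time-averaged means, by~\eqref{eq:trunc} and the estimates above.
\end{proof}

\textbf{Design principle:}
Reads should have priority at the secondaries and should go to the freshest free one.
In the range of Theorem~\ref{thm:main} with bounded error, migration, reordering, and advance knowledge of writes can save only a bounded number of requests.

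\section{The optimal tradeoff}
We now evaluate the \emph{price of reads}
\[
P_n\triangleq M_n^\ast-\rho_r-F_n .
\]
This is the excess over an ideal system in which reads never wait and never delay a write.
Let $\theta>0$ solve $1-e^{-\theta}=\rho\theta$.
Then $e^{-\theta}<\rho$, and we put $\kappa=e^\theta(\rho-e^{-\theta})^3$.
For a two-sided standard Brownian motion $\mathcal B$ and $\beta>0$, define
\[
\Psi(\beta)\triangleq\E\sup_{s\le t}\Big[\sqrt\rho\,\mathcal B(t)-\beta(t-s)-\frac{\kappa s^2}2\Big]-\E\sup_t\Big[\sqrt\rho\,\mathcal B(t)-\frac{\kappa t^2}2\Big].
\]
It is positive, since the second maximizer exceeds $\beta/\kappa$ with positive probability.

\subsection{Service curve of the slowest server}
Let $\ell=L-\frac12\ln L$, and define
\[
d(u)=\sup_{s>0}\frac{u(1-e^{-s})-\ell}s,\qquad\chi(u)=d(u)-\min_iN_i(u).
\]
The function $d$ is convex, nondecreasing and $1$-Lipschitz, and it vanishes on $[0,\ell]$.
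Let $J(s)=1-e^{-s}-se^{-s}$.
For $u>\ell$, the supremum is attained at the root $s=s(u)$ of $uJ(s)=\ell$, and
\[
d(u)=ue^{-s},\qquad d'(u)=\frac{1-e^{-s}}s,\qquad d''(u)=\frac{e^sJ(s)^3}{\ell s^3}.
\]
We take $K$ large enough that $d'(T)\ge\bar c$.
Set
\[
u_\ast=\ell/J(\theta),\qquad p(u)=d(u)-\rho u+\ell/\theta,\qquad b=L^{2/3}\sqrt{\ln L}.
\]
Then $p$ is convex and $p(u_\ast)=p'(u_\ast)=0$.
For $|u-u_\ast|\le L/C$, we have $\ell p''(u)=\kappa+O(|u-u_\ast|/L)$.

\begin{lem}\label{lem:chi}
\begin{enumerate}[(a)]
\item For $u\le T$, we have $\E\chi(u)\ge-C$.
For $y\ge0$, we have $\P(\sup_{u\le T}\chi(u)>C\ln L+y)\le e^{-y/C}$.
\item Let $|u-u_\ast|\le2b$.
Then $\P(\chi(u)\ge y)\le Ce^{-\theta'y}$ for all real $y$, where $\theta'=\theta-Cb/L$.
For integers $k$ with $|d(u)-k|\le\ln^2L$, we have $\P(N_1(u)=k)\asymp n^{-1}e^{-\theta(d(u)-k)}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Stirling's formula, $\P(N_1(u)=k)\asymp e^{-\mathcal I(u,k)}/\sqrt{k+1}$, where $\mathcal I(u,k)=u-k+k\ln(k/u)$.
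This function decreases in $k\le u$.
Also $\mathcal I(u,d(u))=\ell$ for $u>\ell$, and $e^{-\ell}=\sqrt L/n$.

(a) For $\ell<u\le T$ we have $s(u)\ge1/C$, so $\P(N_1(u)=\lceil d(u)\rceil)\ge1/(Cn)$.
This also holds for $u\le\ell$, where the probability is $e^{-u}$.
Lemma~\ref{lem:var} gives the first claim.
For $u>\ell$, the Chernoff bound gives $\P(N_1(u)\le d(u)-y)\le e^{-\ell-s(u)y}$, while $\chi(u)\le0$ for $u\le\ell$.
Since $\chi(u)\le\chi(\lfloor u\rfloor)+1$, a union bound over servers and integer times gives the second claim.

(b) Here $s(u)=\theta+O(b/L)$ and $\P(N_1(u)=\lfloor d(u)\rfloor)\asymp1/n$.
The ratio $\P(N_1(u)=k-1)/\P(N_1(u)=k)$ equals $k/u$.
It is at most $e^{-s(u)}$ for $k\le d(u)$, and equals $e^{-\theta+O(b/L)}$ for $|d(u)-k|\le\ln^2L$.
Both claims follow, since $b\ln^2L=o(L)$.
\end{proof}

Center the arrivals by $B(v)=\Lambda(v)-\Lambda(u_\ast)-\rho(v-u_\ast)$, and let
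\[
Z(u,v)=B(v)-\epsilon(v-u)-p(u),\qquad\Xi=\sup_{v\ge0}\,[B(v)-p(v)].
\]
Since $\Lambda(u_\ast)-\rho u_\ast$ has mean zero, Lemma~\ref{lem:ref}(b) gives, for $0<\epsilon\le\bar c-\rho$,
\begin{equation}\label{eq:rep}
\Phi_n(\rho+\epsilon)=\frac\ell\theta+\E\sup_{u\le v,\ u\le T}\big[Z(u,v)+\chi(u)\big]+O(1).
\end{equation}
The processes $Z$ and $\chi$ are independent.

By convexity, there are constants $s_1,C_0>0$ such that $p(u)\ge s|u-u_\ast|-C_0s^2L$ for all $u\ge0$ and $0<s\le s_1\le1$.
Let $Z_x$ be the supremum of $Z(u,v)$ over $0\le u\le v$ with $\max(|u-u_\ast|,|v-u_\ast|)\ge x$.
For $s\le\min(\epsilon,s_1)$, every such pair satisfies
\[
Z(u,v)\le B(v)-\tfrac s2|v-u_\ast|-\tfrac{sx}2+C_0s^2L .
\]
The process $\exp(\frac s2B(v)-\frac{s^2}4|v-u_\ast|)$ is a supermartingale on each side of $u_\ast$.
Hence, for all real $y$,
\begin{equation}\label{eq:tail}
\P(Z_x>y)\le2\exp\Big(-\frac s2\Big(y+\frac{sx}2-C_0s^2L\Big)\Big).
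\end{equation}

We also need to know that $B-p$ comes close to its maximum at only a few times.

\begin{lem}\label{lem:loc}
For $k\ge0$, we have $\sum_v\P(B(v)-p(v)\ge\Xi-k)\le C(k+1)^3$, where the sum is over integers with $|v-u_\ast|\le2b$.
\end{lem}
\begin{proof}
Let $X$ be a compensated Poisson process of rate $\rho$, or its negative.
We first show that, for $s>0$,
\begin{equation}\label{eq:pers}
\P\big(X(t)\le k+st\text{ for all }t\le s^{-2}\big)\le C(k+1)s .
\end{equation}
Put $m=\rho/(2s)-1$.
We may assume $k+1\le m$, since otherwise $(k+1)s\ge\rho/4$.
Let $\sigma$ be the exit time of $\tilde X(t)=k+1+st-X(t)$ from $[1,m]$.
Then $0\le\tilde X(\sigma)\le m+1$, and $\tilde X^2$ has drift at least $\rho$ before $\sigma$.
By optional stopping,
\[
\rho\,\E\sigma\le(m+1)\E\tilde X(\sigma)=\frac\rho{2s}(k+1+s\E\sigma).
\]
So $\E\sigma\le(k+1)/s$ and $\E\tilde X(\sigma)\le2(k+1)$.
The event in~\eqref{eq:pers} forces $\sigma\ge s^{-2}$ or $\tilde X(\sigma)\ge m$, and Markov's inequality proves~\eqref{eq:pers}.

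Now fix $v$, and write $x=|v-u_\ast|=jL^{2/3}$.
The event in the lemma requires
\[
B(v\pm t)-B(v)\le k+p(v\pm t)-p(v)
\]
on both sides of $v$, and the two sides are independent.
Within distance $L^{2/3}$ of $v$, we have $|p'|\le C(1+j)L^{-1/3}$.
By~\eqref{eq:pers}, each side has probability at most $C(k+1)(1+j)L^{-1/3}$.

For $j\ge1$, we improve the bound on the side facing $u_\ast$.
There the increment process $X$ must stay at most $k$ on $[0,x]$, and must satisfy $X(x)\le k-p(v)$.
Let $\sigma'$ be its first passage above $k$.
By~\eqref{eq:pers}, $\P(\sigma'>t)\le C(k+1)/\sqrt t$, so
\[
\E\big(k-X(\sigma'\wedge x)\big)^2=k^2+\rho\,\E(\sigma'\wedge x)\le C(k+1)^2\sqrt x .
\]
Since $p(v)\ge j^2L^{1/3}/C$, this side has probability at most $C(k+1)^2j^{-7/2}L^{-1/3}$.
Each term of the sum is therefore at most $C(k+1)^3(1+j)^{-5/2}L^{-2/3}$.
Summing over $v$ proves the lemma.
\end{proof}

\begin{prop}\label{prop:light}
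If $L^{-1/3}\ln L\le\epsilon\le\bar c-\rho$, then
\[
\Phi_n(\rho+\epsilon)=F_n+\theta^{-1}\ln(1/\epsilon)+O(1).
\]
Moreover, $F_n=\ell/\theta+\E\Xi+O(1)$.
\end{prop}
\begin{proof}
Let $\mathcal W=[u_\ast-b,u_\ast+b]$.
Within distance $2b$ of $u_\ast$, we have $|p'|\le Cb/L\le\epsilon/2$.
Apply~\eqref{eq:tail} with $x=b$ and $s=b/(4C_0L)$.
Since $s^2b\asymp(\ln L)^{3/2}$,
\begin{equation}\label{eq:out}
\E(Z_b+sb/8)^+\le(4/s)e^{-s^2b/16}=o(1).
\end{equation}
Also $sb\asymp L^{1/3}\ln L$, so Lemma~\ref{lem:chi}(a) gives $\E(Z_b+\sup_{u\le T}\chi(u))^+=o(1)$.
Further,~\eqref{eq:out} implies $\E\max_{\mathcal W}(B-p)=\E\Xi-o(1)$.

\textbf{(a) Upper bound.}
Since $\Xi\ge0$, the pairs outside $\mathcal W^2$ are negligible by the above.
For $u\le v$ in $\mathcal W$, rounding $u$ down and $v$ up lowers $Z+\chi$ by at most a constant.
For the rounded pair, $Z(u,v)\le B(v)-p(v)-\frac\epsilon2(v-u)$.
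Condition on $B$, apply Lemma~\ref{lem:chi}(b), and sum over $u\le v$.
Taking expectations, we get
\[
\P\Big(\sup_{u\le v\text{ in }\mathcal W}[Z(u,v)+\chi(u)]>\Xi+y\Big)
\le\frac C\epsilon e^{-\theta'y}\sum_v\E e^{-\theta'(\Xi-B(v)+p(v))}\le\frac C\epsilon e^{-\theta'y},
\]
where the last step uses Lemma~\ref{lem:loc}.
We have $(1/\theta'-1/\theta)\ln(1/\epsilon)=o(1)$.
Integrating over $y$ and using~\eqref{eq:rep} gives
\[
\Phi_n(\rho+\epsilon)\le\ell/\theta+\E\Xi+\theta^{-1}\ln(1/\epsilon)+C .
\]

\textbf{(b) Lower bound.}
Fix $v\in\mathcal W$, and put $c=\rho+\epsilon$ and $\xi_i=\sup_{u\le v}[cu-N_i(u)]$.
Then
\begin{equation}\label{eq:fixv}
\sup_{u\le v}[Z(u,v)+\chi(u)]=B(v)-p(v)+d(v)-cv+\max_i\xi_i .
\end{equation}
Let $y=\theta^{-1}\ln(1/\epsilon)$ and $x=cv-d(v)+y$.
By the ballot theorem~\cite{Ta}, the process $cu-N_1(u)$ first reaches $x$ at time $u_k=(x+k)/c$ with probability $\frac x{x+k}\P(N_1(u_k)=k)$.

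Consider the $\lceil1/\epsilon\rceil$ largest integers $k\le d(v)-y$.
For each of them, $u_k=v-j/c$ with $j=d(v)-y-k\in[0,1+1/\epsilon]$.
Since $e^{-\theta}<\rho$, we have $\frac x{x+k}\ge1-\frac{d(v)}{cv}\ge1/C$.
Since $|c-d'|\le2\epsilon$ on $[u_k,v]$,
\[
d(u_k)-k=y+j-\big(d(v)-d(u_k)\big)=y+O(1).
\]
By Lemma~\ref{lem:chi}(b), each of these passage times has probability at least $\epsilon/(Cn)$.
So $\P(\xi_1\ge x)\ge1/(Cn)$, and Lemma~\ref{lem:var} gives $\E\max_i\xi_i\ge x-C$.
Now take $v$ in~\eqref{eq:fixv} to maximize $B-p$ on $\mathcal W$, a choice independent of the clocks.
This matches the upper bound up to a constant.

Finally, taking $u=v$ at this maximizer and using Lemma~\ref{lem:chi}(a) gives $F_n\ge\ell/\theta+\E\Xi-C$.
The reverse inequality follows from $F_n\le\Phi_n(\bar c)$ and step (a).
\end{proof}

\subsection{Price of reads}
\begin{thm}\label{thm:price}
Suppose that $a\ge a_0$, and recall that $L=\ln n$.
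\begin{enumerate}[(i)]
\item If $\epsilon\ge L^{-1/3}\ln L$, then $P_n=\theta^{-1}\ln(1/\epsilon)+O(1)$.
\item If $n\to\infty$ and $\epsilon L^{1/3}\to\beta\in(0,\infty)$, then $P_n/L^{1/3}\to\Psi(\beta)$.
\item If $2L/n\le\epsilon\le L^{-1/3}$, then $P_n=\dfrac\rho{2\epsilon}+O\Big(L^{1/3}+\dfrac L{n\epsilon^2}\Big)$.
\end{enumerate}
The same statements hold with $\bar M_n^{\mathrm{FF}}$ in place of $M_n^\ast$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $\Phi_n(\rho+\epsilon)-F_n$.
Part (i) is Proposition~\ref{prop:light}.

Recall that $Z_0=\sup_{u\le v}Z(u,v)$.
The restriction $u\le T$ does not change this supremum, because $p'(T)\ge\epsilon$.
In~\eqref{eq:rep}, bound $\chi$ by its supremum for an upper bound, and evaluate at a near-maximizer of $Z$ for a lower bound.
Lemma~\ref{lem:chi}(a) and Proposition~\ref{prop:light} then give
\[
\Phi_n(\rho+\epsilon)-F_n=\E Z_0-\E\Xi+O(\ln L).
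\]

For (ii), substitute $v=u_\ast+L^{2/3}t$.
On compact sets, $L^{-1/3}B$ converges in law to $\sqrt\rho\,\mathcal B$, and $L^{-1/3}p$ converges uniformly to $\kappa t^2/2$.
Apply~\eqref{eq:tail} with $s=\frac\beta2L^{-1/3}$.
It shows that the scaled suprema are uniformly integrable, and that the contribution from outside a large compact set is uniformly small.
So $L^{-1/3}\E Z_0$ and $L^{-1/3}\E\Xi$ converge to the two terms of $\Psi(\beta)$.
In particular, $\E\Xi=O(L^{1/3})$.

For (iii), taking $u=u_\ast$ gives
\[
\E Z_0\ge\E\sup_{v\ge u_\ast}[B(v)-\epsilon(v-u_\ast)]=\rho/(2\epsilon).
\]
Conversely, for $v\ge u_\ast$, the bound $p(u)\ge\epsilon|u-u_\ast|-C_0\epsilon^2L$ gives $Z(u,v)\le B(v)-\epsilon(v-u_\ast)+C_0L^{1/3}$.
For $u\le v\le u_\ast$, we have $p(u)\ge p(v)$, and so $Z(u,v)\le\Xi$.
Hence $\E Z_0\le\rho/(2\epsilon)+O(L^{1/3})$.
\end{proof}

\begin{rem}
The critical scale has a simple interpretation.
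The backlog of the slowest server already reflects the worst burst of writes within a window of length of order $L^{2/3}$.
A queue with spare capacity $\epsilon$ builds its backlog over a time of order $\epsilon^{-2}$.
The $1/\epsilon$ term appears only when the second time is the longer one.
\end{rem}

\begin{rem}
For $a<a_0$, we have $M_n^\ast=\rho_r+F_n+O(1)$.
The lower bound is in Theorem~\ref{thm:lower}.
For the upper bound, add independent Poisson dummy reads to raise the read load to $a_0n$, and run the freshest-free policy.
The real reads then number at most $\rho_r+C$ on average, and the writes at most $F_n+C$.
\end{rem}

\subsection{Optimal number of servers}
\begin{thm}\label{thm:opt}
Fix $\rho\in(0,1)$ and $\alpha\ge1$.
There are constants $\epsilon_1\in(0,1-\rho)$ and $C$ such that, for all large $\rho_r$, an optimal redundancy exists, and every optimal $n^\ast$ satisfies
\[
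\frac{\rho_r}{1-\rho-\epsilon_1}\le n^\ast\le C\rho_r .
\]
The freshest-free policy with $n_1=\lceil2\rho_r/(1-\rho)\rceil$ secondaries has cost within $C$ of $\min_nM_n^\ast$, and
\[
\min_nM_n^\ast=\rho_r+F_{n_1}+O(1)=\rho_r+\theta^{-1}\ln\rho_r+O\big((\ln\rho_r)^{1/3}\big).
\]
\end{thm}
\begin{proof}
Take $a_0=(1-\rho)/3$.
We first determine how $F_n$ grows.
Proposition~\ref{prop:light} says that $F_n=\E\sup_u[\Lambda(u)-d(u)]+O(1)$.
For a fixed integer $m$, replacing $n$ by $mn$ raises $\ell$ by $\ln m+o(1)$.
Since $\partial d/\partial\ell=-1/s(u)$, this lowers $d(u)$ by $\theta^{-1}\ln m+o(1)$, uniformly for $|u-u_\ast|\le2b$.
By~\eqref{eq:out}, restricting either supremum to this interval changes its mean by $o(1)$.
Hence
\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}\big|F_{mn}-F_n-\theta^{-1}\ln m\big|\le C,
\end{equation}
where $C$ does not depend on $m$.

By Theorem~\ref{thm:price}(i), the freshest-free policy with $n_1$ secondaries costs at most $\rho_r+F_{n_1}+C$.
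If $\rho+\rho_r/(n+1)>1$, the mean unfinished work grows linearly, and $M_n^\ast=\infty$.
Every other $n$ satisfies $3n\ge n_1$, so $F_n\ge F_{n_1}-C$ by~\eqref{eq:growth}.
Theorem~\ref{thm:lower} now gives $\inf_nM_n^\ast=\rho_r+F_{n_1}+O(1)$.
The second expression follows from $\E\Xi=O(L^{1/3})$.

It remains to locate the minimizers.
If $n\ge mn_1$, then Theorem~\ref{thm:lower} and~\eqref{eq:growth} give $M_n^\ast\ge\rho_r+F_{n_1}+\theta^{-1}\ln m-C$.
If $M_n^\ast<\infty$ and $\epsilon\le\epsilon_1$ for a small fixed $\epsilon_1$, then Theorem~\ref{thm:lower} and Proposition~\ref{prop:light} give
\[
M_n^\ast\ge\rho_r+\Phi_n(\rho+2\epsilon_1)-C\ge\rho_r+F_{n_1}+\theta^{-1}\ln\frac1{2\epsilon_1}-C .
\]
Both bounds hold for large $\rho_r$, with $C$ independent of $m$ and $\epsilon_1$.
Choosing $m$ large and $\epsilon_1$ small excludes both ranges.
Finitely many values of $n$ remain, so a minimizer exists.
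\end{proof}

\begin{rem}
Compare this with the uniform random dispatch of~\cite{RGSP}.
Under any scheduling, the mean number of reads is then at least its value under read priority, which is $\rho_r+\rho_r^2/(n+1-\rho_r)$.
So the cost is at least $\rho_r+\rho_r^2/(n+1)+F_n$.
A cost of $\rho_r+O(\ln\rho_r)$ therefore needs at least $\rho_r^{2-o(1)}$ servers.
For every $n$, the excess over $\rho_r$ is at least $(2-o(1))\theta^{-1}\ln\rho_r$, which is asymptotically twice the optimum.
\end{rem}

\textbf{Design principle:}
The number of replicas should be proportional to the read load, with a constant fraction of spare capacity.
A square-root margin of the kind used for many-server queues~\cite{HW} is too small.
By Theorem~\ref{thm:price}(iii), it leaves a price of order $\sqrt n$ under every policy.

\section{Conclusion and Future Directions}
For large memoryless read-write systems with reads no slower than writes, we determined the minimum mean number of requests up to an additive constant, provided that the spare capacity per server is at least $\sqrt{(\ln n)/n}$.
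Freshest-free dispatch attains this minimum when the read load per server is bounded away from zero.
At the optimal redundancy, which is linear in the read load, contention between reads and writes adds only a bounded number of requests.
The wait for the slowest replica is the only part of the excess cost that grows.

We have not optimized the constants, and the theorems do not identify the best policy for a handful of replicas.
Other open cases are spare capacity of order $1/n$, reads slower than writes, and general service distributions.
It would also be useful to know how stale the dispatcher's knowledge of the versions can be before the additive guarantee fails.

\end{document}
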